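# Near-Optimal Round Complexity of Strongly Convex Resource Allocation under Impersonation Attacks with a Known Recovery Profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coordinator allocates resources by broadcasting prices and collecting demands over uplinks on which an attacker can forge messages. We describe the attack by a known *recovery profile* $q(r)$, a bound on the fraction of uplinks that are compromised in at least half of the next $r$ rounds. We assume price-taking agents with strongly convex costs and bounded demands, bounded optimal prices, a trusted broadcast, and an attacker who cannot foresee the coordinator's coins. For every nonincreasing profile, we determine the worst-case expected number of rounds needed to reach mean squared allocation error $\varepsilon$, up to a polylogarithmic factor and a constant rescaling of $\varepsilon$. For $q(r)=r^{-\nu}$ with $\nu\ne2$, it is $\Theta(\varepsilon^{-1/\min\{\nu,2\}})$. The attack-free accelerated rate therefore survives when $\nu>2$ and is lost when $\nu<2$. For regularized problems with condition number $\kappa$, where each uplink is compromised with conditional probability at most $p<1/2$ per round, we obtain exact linear convergence. Each halving of the error bound takes $O(\sqrt\kappa/(1-2p)^2)$ expected rounds, regardless of the number of agents and resources.

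## I. Introduction

Congestion control, demand response and electric vehicle charging share a common architecture. A coordinator posts a price, each user reports what it would consume at that price, and the coordinator adjusts the price. The users keep their cost functions private, so the coordinator depends entirely on their reports.

Turan, Uribe, Wai and Alizadeh [1] studied what happens when these reports are forged. In their *static* scenario, some uplinks are lost forever and only a neighborhood of a robustified solution is reached. In their *dynamic* scenario, every uplink has an honest majority in every window of $m$ rounds, and the regularized problem is solved exactly. Much lies between these extremes. If intrusions last for varying lengths of time, most uplinks recover quickly, a few recover slowly, and no single window suits them all. Even the random attack used in the experiments of [1] fits neither scenario, and it is left unanalyzed there.

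We ask how fast uplinks must recover for resilience to cost only a constant factor, and what the cost is otherwise. Let $q(r)$ bound the fraction of uplinks on which a majority vote over the next $r$ rounds can fail. We assume that $q$ is known, that agents are price takers with strongly convex costs and bounded demands, and that the attacker cannot foresee the coordinator's coins. We prove three results.

- **An algorithm for every profile.** Given a bound on the optimal price, it reaches normalized mean squared error $\varepsilon$ in $O(\log^4(2/\varepsilon)\,T_q(\varepsilon/C))$ expected rounds. Here $C$ is an absolute constant and
$$T_q(\varepsilon):=\sup\Big\{r\sqrt{q(r)/\varepsilon}\;:\;r\ge1,\ q(r)\ge\varepsilon\Big\}.\tag{1}$$
Hard inequality and equality constraints are allowed (Theorem 1).
- **Exact accelerated convergence under random attacks.** For regularized problems, independent or Markovian attacks of frequency below $1/2$ slow the rate of Nesterov's method by a factor that depends only on the attack parameters (Theorem 2).
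- **A lower bound.** For nonincreasing $q$, every randomized price-based coordinator needs $\Omega(T_q(C\varepsilon))$ rounds when there are sufficiently many agents and resources (Theorem 3). For power laws with exponent other than 2, the bounds match up to constants (Corollary 1).

**Related work:** The closest works are [1] and its sequel [2]. The latter treats Markovian corruption with a fixed temporal window and proves convergence to a neighborhood. Decentralized resource allocation with Byzantine agents is studied in [3]. Accelerated methods against a fixed Byzantine set appear in [4], [5], where heterogeneity forces an error floor.

Dorfman, Yehya and Levy [6] combine multilevel Monte Carlo estimation with a fail-safe filter against switching attackers, for workers that share one data distribution. Paing and Jacot [7] consider gradients whose accuracy $\delta$ costs $\delta^{-\gamma}$. For $\gamma>2$, they show that optimization costs no more, in order, than one accurate gradient. That corresponds to $\nu<1/2$ here. We obtain the same phenomenon for all $\nu<2$, because short votes measure *changes* in demand with small relative error. In a different model, general protocols on an $N$-party star with random bit flips require an overhead of order $\log N/\log\log N$ [8]. Our overhead does not depend on $N$.

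We borrow randomized multilevel estimation [9], Katyusha momentum and its loopless form [10], [11], nested reference points [12], decreasing regularization [13], and the idea of a zooming radius [14]. The lower bound adapts the chain constructions of [15]–[17]. The main new step is an accelerated method with an unbounded number of reference points of different reliabilities that loses no constant factor per level.

**Paper Organization:** Section II describes the allocation problem and Section III the attacks. Section IV gives the algorithms and Section V the lower bound. Proofs are in the Appendix.

**Notations.** The norm $\|\cdot\|$ is Euclidean and $[N]=\{1,\dots,N\}$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

## II. Overview of Price-Based Resource Allocation

There are $N$ agents and $d$ resources. With $\bar\theta=\frac1N\sum_i\theta_i$, the problem is
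$$\min_{\theta_i\in\mathcal C_i}\ \frac1N\sum_{i=1}^N f_i(\theta_i)+G(\bar\theta).\tag{2}$$
The pair $(f_i,\mathcal C_i)$ is private to agent $i$. The coordinator knows the closed proper convex function $G$. Hard constraints correspond to an indicator function $G$.

**Assumption 1.** Each $\mathcal C_i\subset\mathbb R^d$ is nonempty, compact, convex and contained in the ball of radius $R>0$ about the origin. Each $f_i$ is continuous and $(1/L)$-strongly convex on $\mathcal C_i$. The coordinator knows $L$ and $R$.

No similarity between the agents is assumed. At price $x\in\mathbb R^d$, agent $i$ demands
$$\theta_i(x)=\arg\min_{\theta\in\mathcal C_i}\ f_i(\theta)+\langle x,\theta\rangle .$$
Thus agents report best responses, whereas in [1] they take one gradient step per round.

**Running Example (Shared Feeder).** Household $i$ wants $b_i$ kW and has cost $(\theta-b_i)^2/2$ on $[0,R]$. The function $G$ is the indicator of a limit on the average load. Then $L=1$, and $\theta_i(x)$ is $b_i-x$ clipped to $[0,R]$.

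Let $F_i(x)=\max_{\theta\in\mathcal C_i}\{-f_i(\theta)-\langle x,\theta\rangle\}$. This function is convex, and its gradient $\nabla F_i=-\theta_i$ is $L$-Lipschitz. The dual of (2) is to minimize
$$\Phi=F+\psi,\qquad F=\frac1N\sum_iF_i,\qquad \psi=G^* .$$
If $x^\star$ minimizes $\Phi$, then $x^\star\in\partial G(\bar\theta(x^\star))$, so $\theta_i^\star=\theta_i(x^\star)$ is the solution of (2). Define
$$\Psi(x)=\Phi(x)-\Phi(x^\star),\qquad B(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle,$$
$$V(x,y)=\frac1N\sum_i\|\nabla F_i(x)-\nabla F_i(y)\|^2 .$$
Averaging the standard smoothness inequality [15, Thm. 2.1.5] over the agents gives
$$V(x,y)\le2L\,B(x,y).\tag{3}$$
Since $-\nabla F(x^\star)\in\partial\psi(x^\star)$, we have $B(x,x^\star)\le\Psi(x)$. The allocation error therefore satisfies
$$\mathrm{Err}(x):=\frac1N\sum_i\|\theta_i(x)-\theta_i^\star\|^2\le2L\,\Psi(x).\tag{4}$$
This error counts all agents, including those under attack. With hard constraints, $\bar\theta(x)$ is within $\sqrt{\mathrm{Err}(x)}$ of the feasible set.

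We call the problem *regularized* if $\psi$ is $\mu$-strongly convex for a known $\mu\in(0,L]$, or equivalently if $\nabla G$ is $(1/\mu)$-Lipschitz. We then write $\kappa=L/\mu$. The regularized problem of [1] has this form: for its constraints $g_t$ and a large enough $\bar\lambda$, take
$$G(\theta)=\max_{0\le\lambda_t\le\bar\lambda}\sum_t\Big(\lambda_tg_t(\theta)-\frac\upsilon2\lambda_t^2\Big).$$
For a regularized problem, $\|\nabla F\|\le R$ implies
$$\Psi(\arg\min\psi)\le R^2/(2\mu).\tag{5}$$

## III. Problem Formulation

In round $k$, the coordinator broadcasts one price $x^{(k)}$ over a trusted channel. It receives $\theta_i(x^{(k)})$ from each agent outside an unknown set $\mathcal A^{(k)}$, and arbitrary vectors from the agents in $\mathcal A^{(k)}$. When it stops, it outputs a price.

The attacker may know the instance, the algorithm, the current price and the whole past. Each new coin of the coordinator is independent of everything before it. Let $\mathcal F_k$ be the history through round $k$, together with the coins tossed before round $k+1$. Let $\beta(k,r)$ be the fraction of agents that are compromised in at least half of the rounds $k+1,\dots,k+r$.

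**Assumption 2 (Recovery profile).** The coordinator knows a function $q:\mathbb N\to[0,1]$, with $q(1)=1$, such that
$$\mathbb E[\beta(k,r)^2\mid\mathcal F_k]\le q(r)^2\qquad\text{for all }k\ge0,\ r\ge1 .$$

The bound extends to stopping times $k$, and we use it in that form.

### A. Attack Scenarios

1. *Static attack* [1]. A fixed fraction $\alpha_1$ is compromised. Then $q(r)=\alpha_1$ for $r\ge2$.
2. *Dynamic attack* [1]. Each agent is compromised in fewer than half of any $m\ge2$ consecutive rounds. Then $q(m)=0$.
3. *Random attack.* Each agent is compromised with probability at most $p<1/2$ given the past. Arbitrary correlation between agents is allowed. The Azuma–Hoeffding inequality gives $q(r)^2=e^{-r(1-2p)^2/2}$ for $r\ge2$. This covers an attacker who seizes any $pN$ of $N$ channels in each round, provided agents are secretly reassigned to channels at random in each round.
4. *Heavy-tailed attack.* The attacker may do anything that keeps $\beta(k,r)\le\min\{1,(\tau/r)^\nu\}$ for all $k$ and $r$. Here $\nu>0$, and $\tau\ge1$ is an integer.

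### B. Limitations of a Fixed Window

The basic defense is a vote. The procedure $\mathrm{Vote}(x,r)$ broadcasts $x$ for $r$ rounds. For each agent it takes the message received more than $r/2$ times, or $0$ if there is none. It projects this message onto the ball of radius $R$ and changes its sign. The result equals $\nabla F_i(x)$ for all but a fraction $\beta(k,r)$ of the agents. Put
$$r_l=\min\{r:\ q(r)\le4^{-l}/2\},\qquad l=0,1,2,\dots$$

A vote of length $r$ can leave a gradient bias of order $q(r)R$. Feeding such votes to an accelerated method calls for $q(r)\lesssim\varepsilon$ in each of about $\varepsilon^{-1/2}$ iterations, so the two costs multiply.

**Running Example (Slow Recovery).** If the households' meters recover with profile $r^{-3}$, this approach uses about $\varepsilon^{-5/6}$ rounds. With profile $r^{-3/2}$ it uses about $\varepsilon^{-7/6}$. Theorem 1 reduces these to $\varepsilon^{-1/2}$ and $\varepsilon^{-2/3}$.

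## IV. Resilient Multilevel Algorithms

The coordinator keeps reference prices at levels $0,\dots,M$. High levels are measured rarely, with long votes. Each level is measured relative to the level above it, and random audits turn most of the remaining bias into zero-mean noise.

### A. Robust Estimation of Increments

The first procedure estimates $\nabla F(x)-\nabla F(x')$. It discards a few large reported increments, and it lengthens the vote if there are too many of them.

> **Algorithm 1:** $\mathrm{Diff}_l(x,x';J)$, for $0\le l\le M$ and $J>0$.
>
> For $n=l,\dots,M$, perform *pass* $n$:
> 1. Run $\mathrm{Vote}(x,r_n)$ and $\mathrm{Vote}(x',r_n)$. Let $\hat\delta_i$ be the difference of agent $i$'s results, projected onto the ball of radius $L\|x-x'\|$.
> 2. If $n=M$, return $\frac1N\sum_i\hat\delta_i$.
> 3. Flag the agents with $\|\hat\delta_i\|>2^nJ$. If at most $4^{-l}N$ are flagged, return $\frac1N\sum_{i\text{ not flagged}}\hat\delta_i$.

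**Lemma 1.** Let Assumptions 1 and 2 hold, let $r_M<\infty$, and write $V=V(x,x')$. Given the past, the mean squared error of Algorithm 1 is at most
$$\mathbf 1_{\{l<M\}}\,5\cdot4^{-l}(V+J^2)+4\cdot16^{-M}L^2\|x-x'\|^2 .\tag{6}$$
Pass $n$ is executed with probability at most $4^{l-n+1}(1+V/J^2)$.

Appendix A contains the proof. The leading term of (6) depends on the *true* variation $V$ of the demands. By (3), an accelerated method can pay for this term out of its own progress.

### B. The Multilevel Accelerated Epoch

Consider a regularized problem. Let $H=KL$, where $K\ge4$ is an absolute constant fixed in Lemma 2. Let $M$ be the least integer with $4^M\ge H/\mu$. For $0\le l\le M$ define
$$c_l=1+\tfrac14\min\{l,M-l\},\qquad P_l=c_l2^{-l},\qquad v_l=\frac{4^{-l}}{ZP_l},$$
where $Z$ is chosen so that $\sum_lv_l=1$. Given a scale $\Delta>0$, set
$$\rho=\frac{P_M}{20},\qquad\eta=\rho\sum_l\frac{v_l}{P_l},\qquad w_l=v_l\Big(1-\frac\rho{P_l}\Big),\qquad J_l^2=\frac{L\rho\Delta}{P_l}.$$
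Note that $\eta+\sum_lw_l=1$.

> **Algorithm 2:** $\mathrm{Epoch}(x_0,h,\Delta)$, where $h$ estimates $\nabla F(x_0)$.
>
> Set $z=a_0=\dots=a_{M+1}=x_0$ and $h_1=\dots=h_{M+1}=h$. Write $\mathrm{Est}_l(x)$ for a fresh evaluation of $h_{l+1}+\mathrm{Diff}_l(x,a_{l+1};J_l)$. Repeat $24/\rho$ times:
> 1. Set $y=\eta z+\sum_{l=0}^Mw_la_l$.
> 2. *(Audit.)* Compute $\hat g_0=\mathrm{Est}_0(y)$. After computing $\hat g_l$ with $l<M$, toss a new coin and, with probability $P_{l+1}/P_l$, go on to $\hat g_{l+1}=\mathrm{Est}_{l+1}(y)$. If $n$ is the last level reached, set $\hat g=\hat g_0+\sum_{l=1}^n(\hat g_l-\hat g_{l-1})/P_l$.
> 3. *(Price step.)* Set $z^+=\arg\min_u\{\langle\hat g,u\rangle+\psi(u)+\frac{H\eta}2\|u-z\|^2\}$ and $x^+=y+\eta(z^+-z)$.
> 4. *(Refresh.)* For $l=0,\dots,M$ in increasing order, with probability $P_l$ set $a_l\leftarrow x^+$ and, if $l\ge1$, also $h_l\leftarrow\mathrm{Est}_l(x^+)$. Then set $z\leftarrow z^+$.
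>
> Return $a_0$.

The cost of an epoch is governed by
$$\Gamma_M=\sum_{l=0}^Mc_l^3\,2^{M-l}\,r_l.\tag{7}$$

**Lemma 2.** There are absolute constants $C_1\ge1$ and $K$, with $K$ a power of $4$ and $K^2\ge8C_1$, for which the following holds. Let the problem be regularized, let Assumptions 1 and 2 hold, and let $r_M<\infty$. Let $x_0\in\operatorname{dom}\psi$ and $\zeta=\|h-\nabla F(x_0)\|$. Given the past, the output $x_{\rm out}$ of Algorithm 2 satisfies
$$\mathbb E\,\Psi(x_{\rm out})\le\frac{\Psi(x_0)+\Delta}8+C_1\frac{\zeta^2}\mu .$$
The expected number of rounds is at most
$$C\,\Gamma_M\Big(1+\frac{\Psi(x_0)+\zeta^2/\mu}{\Delta}\Big).$$

Appendix B contains the proof.

### C. General Recovery Profiles

Now let $G$ be arbitrary. Suppose that $\Phi$ has a minimizer with $\|x^\star\|\le D$, where $D$ is known. By enlarging $D$ we may assume $R\le LD$.

Put $\mu_s=L4^{-s}$, $\Delta_s=\mu_sD^2$ and $\psi_s=\psi+\frac{\mu_s}2\|\cdot\|^2$. Start from $x_0=\arg\min\psi_0$. Stage $s=0,1,\dots$ has top level $M_s=s+\log_4K$. It takes $h$ to be the average of $\mathrm{Vote}(x_s,r_{M_s})$ over the agents. It then computes $x_{s+1}=\mathrm{Epoch}(x_s,h,\Delta_s)$, with $\psi_s$ in place of $\psi$.

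**Theorem 1.** Let Assumptions 1 and 2 hold, with $\|x^\star\|\le D$ and $R\le LD$. Let $\varepsilon\in(0,1]$ and $M=\lceil\log_4(4K/\varepsilon)\rceil$, and suppose $r_M<\infty$. The stage with $M_s=M$ outputs a price $\hat x$ with
$$\mathbb E\,\mathrm{Err}(\hat x)\le2L\,\mathbb E\,\Psi(\hat x)\le\varepsilon L^2D^2 .$$
The expected total number of rounds is at most $C\Gamma_M$. Moreover:

(a) For every profile, $\Gamma_M\le C\log^4(2/\varepsilon)\,T_q(\varepsilon/C)$.

(b) If $q(r)\le(\tau/r)^\nu$ for all $r$, with $\tau\ge1$, $\nu>0$ and $\nu\ne2$, then $\Gamma_M\le C_\nu\,\tau\,\varepsilon^{-1/\min\{\nu,2\}}$, where $C_\nu$ depends only on $\nu$.

Appendix C contains the proof. None of these bounds involves $N$ or $d$.

### D. Linear Convergence under Random Attacks

For a linear rate we require each uplink to recover exponentially fast.

**Assumption 3.** There is a known integer $\tau\ge1$ such that, for all $i$, $k$ and $j\ge1$, the probability given $\mathcal F_k$ that agent $i$ is compromised in at least half of the next $j\tau$ rounds is at most $2^{-j}$.

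The random attack satisfies this with $\tau=\lceil2/(1-2p)^2\rceil$, and the dynamic attack with $\tau=m$. By the Chernoff bound for Markov chains, the two-state attack of [2] satisfies it with $\tau$ depending only on the transition probabilities. Since $\beta^2\le\beta$, Assumption 3 implies Assumption 2 with $r_l\le(4l+2)\tau$.

Opening every epoch with a fresh vote would require longer and longer votes. Instead, the coordinator keeps an estimate $\hat u_i$ of $\nabla F_i(x)$ at a base price $x$, together with a radius $t_i>0$. Let $\gamma=1/(96C_1\kappa^2)$ and $j=\lceil2\log_2(100/\gamma)\rceil$.

> **Algorithm 3:** Moving the base price from $x$ to $x'$.
>
> Let $\lambda=L\|x'-x\|$, and let $o_i$ be the results of $\mathrm{Vote}(x',j\tau)$. For each agent:
> 1. Replace $\hat u_i$ by the projection of $o_i$ onto the ball of radius $t_i+\lambda$ about $\hat u_i$.
> 2. If $o_i$ was in that ball, set $t_i\leftarrow t_i/8+\lambda$. Otherwise set $t_i\leftarrow8t_i+\lambda$.

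**Lemma 3.** Let Assumptions 1 and 3 hold. With $e_i=\|\hat u_i-\nabla F_i(x)\|$ at the current base price, define
$$Q=\frac1{4\gamma N}\sum_i\Big(\frac{e_i^2}{t_i}+\gamma t_i\Big)^2 .$$
Then $\|\frac1N\sum_i\hat u_i-\nabla F(x)\|^2\le Q$. Given the past, the value $Q^+$ after Algorithm 3 satisfies $\mathbb E\,Q^+\le Q/4+\gamma\lambda^2$.

Appendix D contains the proof.

The full method starts from $x_0=\arg\min\psi$, $\hat u_i=0$ and $t_i=R$. It first runs Algorithm 3 with $x'=x=x_0$ a total of $\lceil\log_4(4C_1/\gamma)\rceil$ times. Then, for $s=0,1,\dots$, it computes
$$x_{s+1}=\mathrm{Epoch}\Big(x_s,\ \frac1N\sum_i\hat u_i,\ 2^{-s}R^2/\mu\Big)$$
and moves the base price to $x_{s+1}$.

**Theorem 2.** Let the problem be regularized, and let Assumptions 1 and 3 hold. For every $s\ge0$,
$$\mathbb E\,\Psi(x_s)\le2^{-s}R^2/\mu,\qquad\mathbb E\,\mathrm{Err}(x_s)\le2^{1-s}\kappa R^2 ,$$
and $x_s$ is produced within $C\tau\sqrt\kappa\,(s+1)$ rounds in expectation. Almost surely, $\theta_i(x_s)\to\theta_i^\star$ for all $i$.

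Appendix E contains the proof. Nesterov's method takes $O(\sqrt\kappa)$ rounds per halving without attacks. Under the random attack, the overhead is therefore $O((1-2p)^{-2})$, uniformly in $N$, $d$, $\kappa$ and the accuracy.

## V. Fundamental Limits

### A. Lower Bound

**Theorem 3.** Let $q$ be nonincreasing with $q(1)=1$. Let $1\le r\le T$ be integers with $q(r)>0$, and let $L,D>0$ and $R=LD$. There are $N$ and $d$ with the following property. For every randomized coordinator in the model of Section III, there are an instance satisfying Assumption 1 with $\|x^\star\|\le D$ and an attack satisfying Assumption 2 such that, with probability at least $0.9$, either the coordinator uses more than $T$ rounds or its output satisfies
$$\mathrm{Err}(\hat x)\ge c\,q(r)\,\frac{r^2}{T^2}\,L^2D^2 .$$

Appendix F contains the proof. The instance has only the balance constraint $\bar\theta=0$, and the attack follows a fixed schedule.

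Let $T^\star(q,\varepsilon)$ be the minimax expected number of rounds needed to guarantee $\mathbb E\,\mathrm{Err}\le\varepsilon L^2D^2$. The worst case is over all $N$ and $d$, all instances allowed in Theorem 1, and all attacks with profile $q$.

**Corollary 1.** There is an absolute constant $C$ such that, for every nonincreasing profile and all $0<\varepsilon\le1/C$,
$$\tfrac14T_q(C\varepsilon)\le T^\star(q,\varepsilon)\le C\log^4(2/\varepsilon)\,T_q(\varepsilon/C).$$
For $q(r)=\min\{1,(\tau/r)^\nu\}$ with integer $\tau\ge1$, $\nu>0$ and $\nu\ne2$,
$$T^\star(q,\varepsilon)=\Theta_\nu\big(\tau\,\varepsilon^{-1/\min\{\nu,2\}}\big).$$

Appendix G contains the proof.

### B. Remarks

- For power laws with $\nu\ne2$, the complexity has the order of $\tau\varepsilon^{-1/2}+\tau\varepsilon^{-1/\nu}$. The first term is the attack-free complexity at time scale $\tau$. The second is the length of a *single* vote that is right for all but an $\varepsilon$ fraction of the agents. A fixed window multiplies the two powers of $\varepsilon$, while the optimal method adds them.
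- A linear rate that is uniform in $N$ requires exponential recovery. Let $q$ be nonincreasing with $q(2T)>0$, and take $N=\lceil1/q(2T)\rceil+1$, $d=1$ and $f_i(\theta)=G(\theta)=\theta^2/2$. Let $\mathcal C_i=[-R,R]$ for $i<N$, and let $\mathcal C_N$ be $\{R\}$ or $\{-R\}$. The profile permits silencing agent $N$ for the first $T$ rounds. The two optimal prices are $\pm R/(2N-1)$. Hence one of the two instances has $\mathbb E\,\mathrm{Err}\ge R^2q(2T)^2/72$ after $T$ rounds.
- Assumption 2 is conditional on the past. For heavy tails it is best read as a budget on a large population. A single uplink with heavy-tailed outages need not satisfy it.
- A logarithmic gap remains at $\nu=2$ and for irregular profiles. The lower bound uses large $d$, and faster methods may exist for few resources.

## VI. Conclusion

For price-taking agents with strongly convex costs, a known recovery profile determines the worst-case cost of impersonation attacks up to logarithmic factors and a constant rescaling of the accuracy. Among power laws, exponent 2 separates the attacks that cost a constant factor from those that change the rate. For regularized problems, random attacks of any frequency below one half still allow exact convergence at the accelerated linear rate. Adapting to an unknown profile and closing the logarithmic gap remain open.

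## Appendix

### A. Proof of Lemma 1

Let $\delta_i=\nabla F_i(x)-\nabla F_i(x')$. Let $\mathcal W_n$ be the set of agents with $\hat\delta_i\ne\delta_i$ in pass $n$. Put $\beta_n=|\mathcal W_n|/N$, with $\beta_n=0$ if the pass is not executed. The projections do not change correct values. Assumption 2 and Minkowski's inequality, applied to the two votes, give $\mathbb E\beta_n^2\le16^{-n}$. Hence also $\mathbb E\beta_n\le4^{-n}$.

Suppose the procedure returns in pass $n<M$ with flagged set $\mathcal S$. Its error is
$$\frac1N\sum_{i\in\mathcal W_n\setminus\mathcal S}\hat\delta_i-\frac1N\sum_{i\in\mathcal W_n\cup\mathcal S}\delta_i .$$
By Cauchy–Schwarz, this has norm at most $\beta_n2^nJ+\sqrt{(\beta_n+4^{-l})V}$. The contribution of these cases to the mean squared error is therefore at most
$$2\cdot4^{-l}V+2\sum_{n\ge l}\big(16^{-n}4^nJ^2+4^{-n}V\big)\le5\cdot4^{-l}(V+J^2).$$
A return in pass $M$ has error at most $2\beta_ML\|x-x'\|$. This proves (6).

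The probability bound is trivial for $n=l$. For $n>l$, pass $n$ requires a flagged fraction above $4^{-l}$ in pass $n-1$. That fraction is at most $\beta_{n-1}+V/(4^{n-1}J^2)$. Markov's inequality gives the claim. ∎

### B. Proof of Lemma 2

Until $K$ is fixed in Step 5, the constants $C$ do not depend on $K$.

**Step 0: parameters.** We have $P_0=1$, $P_M=2^{-M}$ and $Z=\sum_l2^{-l}/c_l\in[1,2]$. Both $P_{l+1}/P_l$ and $v_{l+1}/v_l$ lie in $[2/5,5/8]$. Also
$$1\le\sum_l\frac{v_l}{P_l}=\frac1Z\sum_lc_l^{-2}\le10 .$$
It follows that
$$\rho\le\eta\le\frac{P_M}2,\qquad w_l\ge\frac{v_l}2,\qquad v_l\ge\frac{P_M}2,\qquad\sum_l\frac1{P_l}\le\frac2{P_M}.$$
The choice of $M$ gives $\mu/4<HP_M^2\le\mu$. Hence $W:=\eta(H\eta+\mu)/2$ lies in $[\mu/3200,\mu/2]$.

Let $\zeta_l=\|h_l-\nabla F(a_l)\|$, so that $\zeta_{M+1}=\zeta$ throughout. Define
$$U=W\|z-x^\star\|^2+\sum_{l=0}^M\frac{v_l}{P_l}\Psi(a_l)+\frac{42}H\sum_{l=1}^M\frac{\zeta_l^2}{P_l^2}.$$
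We often use $\Psi(x)\ge\frac\mu2\|x-x^\star\|^2$. In particular, the initial value satisfies $U_0\le11\Psi(x_0)+C\zeta^2/\mu$.

Fix one iteration and condition on the past at its start. Put
$$S=\sum_{l=0}^Mv_lB(a_l,y)+H\|x^+-y\|^2,\qquad X=\sum_{l=1}^M\frac{\zeta_l^2}{P_l}.$$
Let $\omega_l(x)$ be the bound (6) for $\mathrm{Diff}_l(x,a_{l+1};J_l)$. Given the past at the time of the call, $\mathrm{Est}_l(x)$ has mean squared error at most
$$\sigma_l^2(x):=\tfrac65\zeta_{l+1}^2+6\,\omega_l(x).$$
Refreshing proceeds in increasing order, so every call uses the values of $a_{l+1}$ and $h_{l+1}$ from the start of the iteration.

**Step 1: the audit.** Let $I_l$ indicate that level $l$ is reached. Let $e_l=\hat g_l-\nabla F(y)$ on that event and $e_l=0$ otherwise. Let $e=\hat g-\nabla F(y)$. Summation by parts gives
$$e=\sum_{l<M}\Big(\frac{I_l}{P_l}-\frac{I_{l+1}}{P_{l+1}}\Big)e_l+\frac{I_M}{P_M}e_M .$$
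The coin deciding $I_{l+1}$ is tossed after $e_l$ is fixed. Given everything before that coin, the coefficient of $e_l$ has mean zero and second moment at most $\frac32I_l/P_l^2$. The terms with $l<M$ are thus martingale differences, whatever the attacker does. Therefore
$$\|\mathbb Ee\|\le\sigma_M(y),\qquad\mathbb E\|e\|^2\le3\sum_l\frac{\sigma_l^2(y)}{P_l}.\tag{8}$$

**Step 2: the price step.** Since $x^+=\eta z^++\sum_lw_la_l$, smoothness and convexity give
$$F(x^+)\le\eta\big[F(x^\star)+\langle\nabla F(y),z^+-x^\star\rangle\big]+\sum_lw_l\big[F(a_l)-B(a_l,y)\big]+\frac L2\|x^+-y\|^2,$$
$$\psi(x^+)\le\eta\psi(z^+)+\sum_lw_l\psi(a_l).$$
The objective defining $z^+$ is $(H\eta+\mu)$-strongly convex, so
$$\eta\big[\langle\hat g,z^+-x^\star\rangle+\psi(z^+)-\psi(x^\star)\big]\le\frac{H\eta^2}2\|z-x^\star\|^2-\frac H2\|x^+-y\|^2-W\|z^+-x^\star\|^2 .$$
Young's inequality gives
$$-\eta\langle e,z^+-x^\star\rangle\le-\eta\langle e,z-x^\star\rangle+\frac2H\|e\|^2+\frac H8\|x^+-y\|^2 .$$
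Combining these four bounds with $H\ge4L$ and $w_l\ge v_l/2$ yields
$$\Psi(x^+)+W\|z^+-x^\star\|^2\le\sum_lw_l\Psi(a_l)+\frac{H\eta^2}2\|z-x^\star\|^2-\frac S4-\eta\langle e,z-x^\star\rangle+\frac2H\|e\|^2 .$$
By (8), the inner product term has expectation at most $\frac{\eta\mu}4\|z-x^\star\|^2+\frac\eta\mu\sigma_M^2(y)$. Step 0 gives $\eta/\mu\le1/(2HP_M)$ and
$$\frac{H\eta^2}2+\frac{\eta\mu}4=W-\frac{\eta\mu}4\le\Big(1-\frac\rho2\Big)W .$$
Hence
$$\mathbb E\big[\Psi(x^+)+W\|z^+-x^\star\|^2\big]\le\sum_lw_l\Psi(a_l)+\Big(1-\frac\rho2\Big)W\|z-x^\star\|^2-\frac{\mathbb ES}4+\frac7H\sum_l\frac{\sigma_l^2(y)}{P_l}.\tag{9}$$

**Step 3: the refresh.** After refreshing, the second term of $U$ has expectation
$$\mathbb E\Psi(x^+)+\sum_l\Big(\frac{v_l}{P_l}-v_l\Big)\Psi(a_l).$$
When (9) is substituted, the coefficient of $\Psi(a_l)$ becomes $v_l/P_l-v_l+w_l=(1-\rho)v_l/P_l$. The expected change in the third term of $U$ is at most
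$$\frac{42}H\Big(\mathbb E\sum_l\frac{\sigma_l^2(x^+)}{P_l}-X\Big).\tag{10}$$

**Step 4: the estimation errors.** Let $x$ be $y$ or $x^+$. By (3),
$$V(x,a_{l+1})\le4LB(a_{l+1},y)+2L^2\|x^+-y\|^2 .$$
Since $v_l\le\frac52v_{l+1}$, this implies
$$\sum_{l<M}v_lV(x,a_{l+1})\le10LS.\tag{11}$$
We also have $\sum_lv_lJ_l^2\le10L\rho\Delta$ and $4^{-l}/P_l\le2v_l$. So the first term of (6) contributes at most $CL(S+\rho\Delta)$ to $\sum_l\omega_l(x)/P_l$.

For the second term of (6), use
$$\|x-a_{l+1}\|^2\le3\|x^+-y\|^2+3\|y-x^\star\|^2+3\|a_{l+1}-x^\star\|^2 .$$
Convexity of the squared norm gives $\|y-x^\star\|^2\le CU/\mu$. Since $v_l\ge P_M/2$,
$$\sum_{l=0}^M\frac{\|a_{l+1}-x^\star\|^2}{P_l}\le\frac2\mu\sum_{l=1}^M\frac{\Psi(a_l)}{P_l}+\frac{2\Psi(x_0)}{\mu P_M}\le\frac{4U+2\Psi(x_0)}{\mu P_M}.$$
The second term therefore contributes at most
$$CP_M^3L^2\Big(\|x^+-y\|^2+\frac{U+\Psi(x_0)}\mu\Big)\le CL\big(S+\rho U+\rho\Psi(x_0)\big),$$
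where we used $LP_M^2\le\mu$. Finally, $\frac65\cdot\frac1{P_l}\le\frac34\cdot\frac1{P_{l+1}}$ for $l<M$. Altogether,
$$\sum_l\frac{\sigma_l^2(x)}{P_l}\le\frac34X+\frac{6\zeta^2}{5P_M}+CL\Big(S+\rho\big(U+\Psi(x_0)+\Delta\big)\Big).\tag{12}$$

**Step 5: contraction.** Insert (12) into (9) and (10). The total coefficient of $X$ is
$$\frac{49\cdot\frac34-42}H=-\frac{21}{4H}.$$
Since $P_l\ge P_M$, this removes at least a fraction $P_M/8\ge\rho$ of the third term of $U$. Also $1/(HP_M)\le80\rho/\mu$. The new value $U^+$ thus satisfies
$$\mathbb EU^+\le\Big(1-\frac\rho2\Big)U-\frac{\mathbb ES}4+\frac CK\Big(\mathbb ES+\rho\big(U+\Psi(x_0)+\Delta\big)\Big)+C\rho\frac{\zeta^2}\mu .$$
For every $K$ with $C/K\le1/128$, this gives
$$\mathbb EU^+\le\Big(1-\frac\rho4\Big)U-\frac{\mathbb ES}8+\rho\Big(\frac{\Psi(x_0)+\Delta}{128}+C\frac{\zeta^2}\mu\Big).\tag{13}$$
We have $\Psi(a_0)\le2U$, because $v_0/P_0=1/Z$. After $24/\rho$ iterations,
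$$\mathbb E\Psi(x_{\rm out})\le22e^{-6}\Psi(x_0)+\frac{\Psi(x_0)+\Delta}{16}+C_1\frac{\zeta^2}\mu ,$$
where $C_1\ge1$ does not depend on $K$. Fix $K$ to be a large enough power of $4$ with $K^2\ge8C_1$. Since $22e^{-6}<1/16$, the first claim follows.

**Step 6: the number of rounds.** Let $S_t$ be the value of $S$ in iteration $t$. Summing (13) gives
$$\sum_t\mathbb ES_t\le C\big(\Psi(x_0)+\Delta+\zeta^2/\mu\big).\tag{14}$$
In each iteration, $\mathrm{Diff}_l$ is called at $y$ with probability $P_l$, and at $x^+$ with conditional probability at most $P_l$. For $l<M$, (11) and $P_l/v_l=Zc_l^2$ give
$$\frac{V(x,a_{l+1})}{J_l^2}\le\frac{20c_l^2S}{\rho\Delta}.$$
A call with $l=M$ has only one pass. By Lemma 1, the expected number of passes with index $n$ in the whole epoch is at most
$$\frac C\rho\Big(1+\frac{\sum_t\mathbb ES_t}\Delta\Big)\sum_{l\le n}4^{l-n}2^{-l}c_l^3 .$$
Since $c_l\le c_n(1+(n-l)/4)$, the last sum is at most $C2^{-n}c_n^3$. Pass $n$ takes $2r_n$ rounds, and $1/\rho=20\cdot2^M$. Summing over $n$ and using (14) proves the second claim. ∎

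### C. Proof of Theorem 1

Let $\Phi_s=F+\psi_s$ and $\Psi_s=\Phi_s-\min\Phi_s$. We have $\Phi\le\Phi_{s+1}\le\Phi_s$ and $\min\Phi_s\le\Phi(x^\star)+\Delta_s/2$. Hence, for every $x$,
$$\max\{\Psi(x),\Psi_{s+1}(x)\}\le\Psi_s(x)+\Delta_s/2.\tag{15}$$
The opening vote of stage $s$ has error $\zeta\le2R\beta$, where $\beta$ is the fraction of wrong results. Since $4^{-M_s}=\mu_s/(KL)$ and $R\le LD$,
$$C_1\frac{\mathbb E\zeta^2}{\mu_s}\le\frac{C_1R^216^{-M_s}}{\mu_s}\le\frac{C_1\Delta_s}{K^2}\le\frac{\Delta_s}8 .$$

We claim that $\mathbb E\Psi_s(x_s)\le8\Delta_s$ for all $s$. For $s=0$ this follows from (5). If it holds for $s$, then Lemma 2 gives $\mathbb E\Psi_s(x_{s+1})\le\frac54\Delta_s$. By (15), both $\mathbb E\Psi(x_{s+1})$ and $\mathbb E\Psi_{s+1}(x_{s+1})$ are at most $2\Delta_s=8\Delta_{s+1}$. This proves the claim.

When $M_s=M$ we have $4^{1-s}\le\varepsilon$, and (4) gives the error bound. By Lemma 2, stage $s$ takes at most $C\Gamma_{M_s}$ expected rounds, including its opening vote. Each $c_l$ is nondecreasing in $M$, so $\Gamma_{M+1}\ge2\Gamma_M$. The total is therefore at most $C\Gamma_M$.

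(a) Let $\varepsilon'=4^{-M}/2\ge\varepsilon/(32K)$. For $l\le M$ we have $r_l\ge2$ and $q(r_l-1)>4^{-l}/2\ge\varepsilon'$. Thus
$$T_q(\varepsilon')\ge(r_l-1)2^{M-l}\ge r_l2^{M-l}/2 .$$
It follows that $\Gamma_M\le2(M+1)^4T_q(\varepsilon')$. Since $T_q$ is nonincreasing, (a) follows.

(b) Here $r_l\le C_\nu\tau2^{2l/\nu}$, so
$$\Gamma_M\le C_\nu\tau2^M\sum_lc_l^3\,2^{l(2/\nu-1)} .$$
If $\nu>2$, use $c_l\le1+l$ to bound this by $C_\nu\tau2^M$. If $\nu<2$, use $c_l\le1+M-l$ to bound it by $C_\nu\tau2^{2M/\nu}$. Since $4^M\le16K/\varepsilon$, (b) follows. ∎

### D. Proof of Lemma 3

Fix an agent and drop its index. Let $\Pi=e^2/t+\gamma t$. Then $\Pi^2\ge4\gamma e^2$, which gives the first claim. Note that $\gamma\le1/64$.

Suppose the vote is correct, so that $\|o-\hat u\|\le e+\lambda$. There are two cases.

- If $o$ is in the ball, then $e^+=0$ and $\Pi^+=\gamma t/8+\gamma\lambda$.
- Otherwise $e>t$ and $e^+=\|o-\hat u\|-t-\lambda\le e$. Hence
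$$\Pi^+\le\frac{e^2}{8t}+8\gamma t+\gamma\lambda\le\frac{e^2}{4t}+\gamma\lambda .$$

In both cases $\Pi^+\le\Pi/4+\gamma\lambda$.

Suppose the vote is wrong. We still have $e^+\le e+t+2\lambda$ and $t/8+\lambda\le t^+\le8t+\lambda$. Therefore
$$\Pi^+\le\frac{24e^2}t+25t+13\lambda\le\frac{100}\gamma\Big(\frac\Pi4+\gamma\lambda\Big).$$
The quantities $\Pi$ and $\lambda$ are fixed before the vote. The vote is wrong with conditional probability at most $2^{-j}\le(\gamma/100)^2$. So
$$\mathbb E(\Pi^+)^2\le2\Big(\frac\Pi4+\gamma\lambda\Big)^2\le\frac{\Pi^2}4+4\gamma^2\lambda^2 .$$
Averaging over the agents and dividing by $4\gamma$ finishes the proof. ∎

### E. Proof of Theorem 2

Let $\Delta_s=2^{-s}R^2/\mu$, and let $Q_s$ be the value of $Q$ at the start of epoch $s$. We prove by induction that
$$\mathbb E\Psi(x_s)\le\Delta_s,\qquad C_1\mathbb EQ_s/\mu\le\Delta_s/4.\tag{16}$$
At initialization $e_i\le R=t_i$, so $Q\le R^2/\gamma$. By Lemma 3 with $\lambda=0$, the preliminary votes give $\mathbb EQ_0\le R^2/(4C_1)$. Together with (5), this proves (16) for $s=0$.

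Assume (16) for $s$. Lemmas 2 and 3 give
$$\mathbb E\Psi(x_{s+1})\le\Delta_s/4+\Delta_s/4=\Delta_{s+1}.$$
By strong convexity, $\lambda=L\|x_{s+1}-x_s\|$ satisfies
$$\mathbb E\lambda^2\le\frac{4L^2}\mu\,\mathbb E\big[\Psi(x_s)+\Psi(x_{s+1})\big]\le6\kappa^2\mu\Delta_s .$$
Lemma 3 then gives
$$C_1\mathbb EQ_{s+1}/\mu\le\Delta_s/16+6C_1\gamma\kappa^2\Delta_s=\Delta_{s+1}/4 .$$
This proves (16), and (4) gives the bound on $\mathrm{Err}$. Since $\sum_s\mathbb E\,\mathrm{Err}(x_s)<\infty$, the allocations converge almost surely.

From $r_l\le(4l+2)\tau$ and $c_l\le1+l$ we get $\Gamma_M\le C\tau2^M\le C\tau\sqrt\kappa$. By Lemma 2 and (16), each epoch takes at most $C\tau\sqrt\kappa$ expected rounds. Each run of Algorithm 3 takes $O(\tau\log(2\kappa))$ rounds, and the preliminary votes take $O(\tau\log^2(2\kappa))$ in total. Both are $O(\tau\sqrt\kappa)$. ∎

### F. Proof of Theorem 3

**The instance.** Set
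$$N=\lceil4/q(r)\rceil,\quad b=\max\{1,\lfloor r/2\rfloor\},\quad k=\lceil T/b\rceil+1,\quad A=\frac D{\sqrt k},\quad\xi=\frac A{2k}.$$
Then $q(r)/5\le1/N\le q(r)/4$ and $k\le9T/r$. Let $u_1,\dots,u_k$ be a uniformly random orthonormal family in $\mathbb R^d$. Define $k$ constraints on the price, which we call *links*:
$$\text{link }0:\ \langle u_1,x\rangle\ge A,\qquad\text{link }j:\ \langle u_j-u_{j+1},x\rangle\le\xi\quad(1\le j<k).$$
Label four of the agents $0,1,2,3$. Agent $g$ among them owns the links $j\equiv g\pmod4$, and the other agents own none. Let $\mathcal K_i$ be the set of points of norm at most $D$ that satisfy agent $i$'s links.

Let $\mathcal C_i$ be the ball of radius $R=LD$, let $G$ be the indicator of $\{0\}$, and let
$$f_i(\theta)=\max_{x\in\mathcal K_i}\langle-\theta,x\rangle+\frac{\|\theta\|^2}{2L}.$$
Assumption 1 holds. If $\pi$ is the projection of $x$ onto $\mathcal K_i$, then
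$$f_i(\theta)+\langle x,\theta\rangle\ge\langle x-\pi,\theta\rangle+\frac{\|\theta\|^2}{2L},$$
with equality for nonnegative multiples of $\pi-x$. So $\theta_i(x)$ is $L(\pi-x)$ projected onto $\mathcal C_i$.

The point $x^\star=A\sum_ju_j$ has norm $D$ and lies in every $\mathcal K_i$. It therefore minimizes $\Phi=F$, and $\theta_i^\star=0$. Consequently
$$\mathrm{Err}(x)=\frac{L^2}N\sum_i\min\{\operatorname{dist}(x,\mathcal K_i),D\}^2.\tag{17}$$

**The attack.** Divide time into blocks $t=0,1,\dots$ of $b$ rounds. If $r=1$ there is no attack. If $r\ge2$, the messages of agent $t\bmod4$ are replaced by $0$ during block $t$.

For a window of length $r'\le r$, the affected fraction is at most $4/N\le q(r)\le q(r')$. Now let $r\ge2$ and $r'>r\ge2b$. An agent is compromised in at most $b\lceil r'/(4b)\rceil<r'/2$ rounds of the window. So Assumption 2 holds.

**At most one direction is learned per block.** Consider an *ideal* run in which, during block $t$, each agent answers as if it owned only its links $j\le t$. The attack is unchanged.

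In this run, the prices in block $t$ are functions of the coins and $u_1,\dots,u_t$. Indeed, the only answers up to the end of that block that involve $u_{t+1}$ are those of the owner of link $t$ during block $t$. These are either erased or, if $r=1$, arrive after the block's only price. Blocks $0,\dots,k-2$ cover the first $T$ rounds. So an output $\hat x$ produced by round $T$ is a function of the coins and $u_1,\dots,u_{k-1}$.

Let $\pi$ be the projection used by an agent in some round of block $t$ of the ideal run, and let $j>t$ be one of that agent's links. Then $\pi$ is a function of the coins and $u_1,\dots,u_{j-1}$. If the agent owns link $t$, this holds because $j\ge t+4$. Otherwise $\pi$ involves only $u_1,\dots,u_t$.

Given those variables, each of $u_j$ and $u_{j+1}$ is uniform on the unit sphere of a subspace of dimension at least $d-k$. Since $\|\pi\|\le D$, each has an inner product with $\pi$ whose second moment is at most $D^2/(d-k)$. The same reasoning applies to $\hat x$ and $u_k$ when $\|\hat x\|\le2D$.

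Take $d$ large in terms of $T$ and $k$. By Chebyshev's inequality and a union bound, the following both hold with probability at least $0.9$:

1. Every ideal projection in the first $T$ rounds satisfies all omitted links of its agent.
2. If the ideal run outputs $\hat x$ by round $T$ and $\|\hat x\|\le2D$, then $\langle u_k,\hat x\rangle\le\xi$.

Under the first event, each ideal projection is also the projection onto $\mathcal K_i$. By induction on the rounds, the real and ideal runs then coincide through round $T$.

**The error.** Suppose both events hold and the coordinator stops by round $T$. If $\|\hat x\|>2D$, then (17) gives $\mathrm{Err}(\hat x)=L^2D^2$.

Otherwise, the signed violations of the $k$ links at $\hat x$ sum to
$$A-(k-1)\xi-\langle u_k,\hat x\rangle\ge A/2 .$$
So the squares of their positive parts sum to at least $A^2/(4k)=D^2/(4k^2)$. The links of any one agent have mutually orthogonal normals of squared norm at most $2$. Hence one of the four agents has $\operatorname{dist}(\hat x,\mathcal K_g)^2\ge D^2/(32k^2)$. By (17),
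$$\mathrm{Err}(\hat x)\ge\frac{L^2D^2}{32Nk^2}\ge\frac{q(r)\,r^2}{12960\,T^2}\,L^2D^2 .$$
Averaging over $u_1,\dots,u_k$ yields a fixed instance for which the conclusion holds with probability at least $0.9$. ∎

### G. Proof of Corollary 1

The upper bounds follow from Theorem 1. If $r_M=\infty$, then $T_q(\varepsilon/C)=\infty$ and the general upper bound is trivial.

For the lower bound, let $c$ be the constant of Theorem 3 and let $\varepsilon'=3\varepsilon/c\le1$. Take any $r$ with $q(r)\ge\varepsilon'$, and put $T=\lfloor r\sqrt{q(r)/\varepsilon'}\rfloor\ge r$. A coordinator that uses at most $T/2$ expected rounds stops by round $T$ with probability at least $1/2$. By Theorem 3, on some instance it has
$$\mathbb E\,\mathrm{Err}\ge0.4\,c\,\varepsilon'L^2D^2>\varepsilon L^2D^2 .$$
Hence $T^\star(q,\varepsilon)\ge T/2\ge\frac14r\sqrt{q(r)/\varepsilon'}$. Taking the supremum over $r$ gives the general bound.

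For the power law, the choices $r=\tau$ and $r=\lfloor\tau(\varepsilon')^{-1/\nu}\rfloor$ give
$$T_q(\varepsilon')\ge\frac\tau2\max\big\{(\varepsilon')^{-1/2},(\varepsilon')^{-1/\nu}\big\},$$
which matches Theorem 1(b). ∎
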